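# Symmetries in Universally Consistent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is equivariant if its prediction is unchanged when the training inputs and the query are transformed together. Whether such a rule can be universally consistent has so far been decided one group at a time. We give a necessary and sufficient condition for every group of Borel transformations. When orbits can be separated measurably, the condition says that the group shatters no Cantor family of pairs of points. We also determine the best equivariant risk for every group and every distribution. Once unlabeled data are available, an arbitrary symmetry costs exactly as much as a compact, measure-preserving symmetry on a factor of the input space. As an application, affine equivariance on $\mathbb R^d$, $d\ge2$, is compatible with universal consistency and is maximal with this property among groups of homeomorphisms. If one non-affine homeomorphism is added, no equivariant rule beats a constant prediction on any non-atomic input distribution.

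## 1. Introduction

Learning algorithms have symmetries of their own. Nearest neighbor rules are unaffected by a rotation of all inputs, rank-based rules by a monotone change of each feature, and depth-based rules by an affine change of coordinates. This *equivariance* is a property of the algorithm. Neither the target nor the learned classifier has to be symmetric. Since Stone (1977), a line of work has sought rules that are equivariant and also converge to the Bayes risk.

The existing theory has two limitations. (i) Consistent rules are constructed separately for each group, and the guarantees for affine equivariant nearest neighbor rules assume a density (Biau et al., 2012; Paindaveine and Van Bever, 2015). (ii) The general lower bound of Abbe and Boix-Adserà (2022) requires a compact group that preserves the input distribution, and they leave non-invariant distributions open. A basic question therefore remains:

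> For which groups is there a universally consistent equivariant rule, and what is the best possible risk when there is none?

In this work, we answer both parts for binary classification, without compactness of the group or invariance of the distribution.

- The best equivariant risk is the Bayes risk given a canonical σ-algebra (Theorem 3.3).
- With unlabeled data, every symmetry reduces to a compact and measure-preserving one, at every number of labels (Theorems 3.6 and 3.7).
- Universal consistency is characterized by a combinatorial condition (Theorem 4.2).
- The affine group is a maximal group of homeomorphisms that allows universal consistency (Theorem 4.4).

### 1.1. Related Work

Consistent equivariant rules are known for Euclidean similarities (Stone, 1977), coordinatewise monotone maps (Devroye, 1978; Gordon and Olshen, 1978), affine maps under a density assumption (Biau et al., 2012; Paindaveine and Van Bever, 2015), and isometries of separable metric spaces (Hanneke et al., 2021; Györfi and Weiss, 2021). Like the prototype rule of Györfi and Weiss, our rule builds a partition from one part of the sample and votes with the other.

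Lower bounds from equivariance were developed by Ng (2004), Shamir (2018), Li et al. (2021), Abbe and Boix-Adserà (2022) and Pozdnyakov (2026). They use the fact that an equivariant rule which solves one problem solves all its transforms. Wadia et al. (2021) showed that whitening can destroy the information needed for generalization.

Our proofs use ideas from several areas.

- Beck and Ochs (2026) average over an orbit against the conditional law of the data, which removes the need for a Haar probability measure. We apply this operator to whole samples.
- Twins and random anchor points appear in the theory of graph limits (Borgs et al., 2010). Compactness of the symmetry group of a twin-free function is due to Vershik and Haböck (2007) and Lovász and Szegedy (2015).
- Recovering a compact group from a conditionally independent self-coupling is an argument of Veech (1982).
- The passage from a transitive group to a Steiner system in Appendix C follows the maximality proofs for projective groups (Kantor and McDonough, 1974; see also Bogomolov and Rovinsky, 2013) and for rational affine groups (Kaplan and Simon, 2016).

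In contrast to the earlier learning results, ours apply to all groups and all distributions, and the lower bound on the risk is attained. To our knowledge, no general criterion for equivariant universal consistency was known.

### 1.2. Preliminaries and Notations

Throughout, $\mathcal X$ is a standard Borel space and $G$ is a group acting on it by Borel bijections. It acts diagonally on $\mathcal X^k$. An *invariant* of arity $k$ is a bounded Borel function $F:\mathcal X^k\to\mathbb R$ with $F(gx_1,\dots,gx_k)=F(x_1,\dots,x_k)$ for all $g$ and all points. The invariant Borel subsets of $\mathcal X^k$ form a σ-algebra $\mathscr I_k$. When a measure is given, σ-algebras are compared up to null sets.

Let $P$ be the law of $(X,Y)\in\mathcal X\times\{0,1\}$, with input marginal $\mu$. For a σ-algebra $\mathscr K$ on $\mathcal X$, put
$$R^*(P\mid\mathscr K)=\min\{\mathbb E|f(X)-Y| : f:\mathcal X\to[0,1]\text{ is }\mathscr K\text{-measurable}\}.$$
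The Borel σ-algebra gives the Bayes risk $R^*(P)$. We call $P$ *noiseless* if $R^*(P)=0$. The Cantor space is $\mathcal C=\{0,1\}^{\mathbb N}$.

**Theorem 1.1** (Mycielski, 1964; 1967). *Let $\Omega$ be a Polish space and let $D_j\subset\Omega^{k_j}$, $j\in\mathbb N$, be Borel. Suppose that either*

*(a) every $D_j$ is conull for the corresponding power of one non-atomic probability measure, or*

*(b) $\Omega$ is nonempty without isolated points and every $D_j$ is comeager.*

*Then there is a Borel injection $\iota:\mathcal C\to\Omega$ such that $(\iota(t_1),\dots,\iota(t_{k_j}))\in D_j$ for all $j$ and all distinct $t_1,\dots,t_{k_j}$.*

We also use three facts from Kechris (1995).

- *Blackwell's theorem.* A countably generated σ-algebra of Borel sets contains every Borel union of its atoms.
- *The Kuratowski–Ulam theorem.* A Borel subset of a product of two Polish spaces is comeager if and only if comeager many of its sections are.
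- *The topological zero-one law.* If a group of homeomorphisms of a Polish space is topologically transitive, every invariant real Borel function is constant on a comeager set. Topological transitivity means that any nonempty open set can be moved to meet any other.

## 2. Problem Setup

**Definition 2.1.** A *rule* with $n$ labeled and $m$ unlabeled points is a family $A=(A_y)_{y\in\{0,1\}^n}$ of Borel functions $\mathcal X^{n+m+1}\to[0,1]$. Its risk is
$$R(A,P)=\mathbb E\,\big|A_{(Y_1,\dots,Y_n)}(X_1,\dots,X_{n+m},X)-Y\big|,$$
where all examples are independent with law $P$. The rule is *equivariant* if every $A_y$ is an invariant. A sequence $(A_n)$ of rules with $n$ labeled and no unlabeled points is *universally consistent* if $R(A_n,P)\to R^*(P)$ for all $P$.

The value of $A_y$ is the probability of predicting $1$. The definition therefore covers randomized algorithms that are equivariant in distribution, such as gradient descent on a fully connected network with Gaussian initialization.

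**Definition 2.2.** A *dictionary* $\mathfrak F$ is a countable family of $\{0,1\}$-valued invariants that contains the test $\mathbf 1\{x_1=x_2\}$ and is closed under permutations of the arguments. It is *$\mu$-complete* if, for every $k$, its members of arity $k$ generate $\mathscr I_k$ up to $\mu^k$-null sets. The action is *tame* if some dictionary separates the orbits in every $\mathcal X^k$.

**Remark 2.3.** Every $\mu$ has a $\mu$-complete dictionary, because $L^1(\mu^k)$ is separable. For a tame action, Blackwell's theorem shows that an orbit-separating dictionary is $\mu$-complete for all $\mu$ at once. Tameness is assumed only where stated.

Section 3 treats a fixed input distribution. Section 4 asks for one rule that works for all distributions.

## 3. Symmetry at a Fixed Distribution

An equivariant rule can locate the query only relative to the sample. The next lemma identifies the information obtained in this way. The technical proofs of this section are in Appendix B.

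**Lemma 3.1.** *Let $\mathfrak F$ be a dictionary and $\mu$ a distribution on $\mathcal X$.*

*(a) There is a smallest σ-algebra $\mathscr K=\mathscr K(\mathfrak F,\mu)$ such that every $F\in\mathfrak F$ of arity $k$ is $\mathscr K^{\otimes k}$-measurable up to $\mu^k$-null sets.*

*(b) Let $F_1,F_2,\dots$ list $\mathfrak F$ with every member repeated infinitely often, and let $k_l$ be the arity of $F_l$. If $U_l\sim\mu^{k_l-1}$ are independent, then almost surely the functions $F_l(\cdot,U_l)$ generate $\mathscr K$.*

If $\mathfrak F$ is $\mu$-complete, then $\mathscr K(\mathfrak F,\mu)$ is the smallest σ-algebra with property (a) for *all* invariants. It thus depends only on the action and on $\mu$. We call it the *visible σ-algebra* $\mathscr K_\mu$.

Part (b) leads to a rule $A_n^{\mathfrak F}$:

1. Cut the sequence of inputs into consecutive blocks $U_l$ of length $k_l-1$.
2. Let $L$ be the largest integer such that $2^L\le\sqrt n$ and the first $L$ blocks contain at most $n/2$ points.
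3. Partition $\mathcal X$ by the $L$ bits $F_l(\cdot,U_l)$.
4. In each cell, predict the majority label among the last $\lceil n/2\rceil$ examples. Break ties by a fair coin.

**Proposition 3.2.** *The rule $A_n^{\mathfrak F}$ is equivariant, and $R(A_n^{\mathfrak F},P)\to R^*(P\mid\mathscr K(\mathfrak F,\mu))$ for every $P$.*

*Proof.* Transforming all points together changes none of the bits, which gives equivariance.

Condition on the blocks and let $\mathscr P_L$ be the σ-algebra of the partition. For a cell $c$, let $\delta_c=\mathbb E[(2Y-1)\mathbf 1_c(X)]$ and let $\hat\delta_c$ be its empirical version. The cell contributes at most $|\hat\delta_c-\delta_c|$ to the excess over $R^*(P\mid\mathscr P_L)$. The expected excess is therefore at most
$$\sum_c\sqrt{2\mu(c)/n}\le\sqrt{2^{L+1}/n}\le\sqrt2\,n^{-1/4}.$$
As $n\to\infty$ we have $L\to\infty$. By Lemma 3.1(b) and martingale convergence, $R^*(P\mid\mathscr P_L)\to R^*(P\mid\mathscr K(\mathfrak F,\mu))$ almost surely. Bounded convergence finishes the proof. ∎

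**Theorem 3.3.** *For every action and every $P$, the infimum of $R(A,P)$ over all equivariant rules and all sample sizes equals $R^*(P\mid\mathscr K_\mu)$. If the action is tame, one sequence of equivariant rules converges to this value for all $P$.*

*Proof.* Each $A_y$ is an invariant. Hence, for almost every training sample, the prediction is a $\mathscr K_\mu$-measurable function of the query. This gives the lower bound. For the rest, apply Proposition 3.2 to the dictionaries of Remark 2.3. ∎

### 3.1. Reduction to a Compact Group

We now refine Theorem 3.3 to a fixed number of labels.

**Definition 3.4.** The *averaging operator* on $\mathcal X^N$ is $\mathcal Q_Nf=\mathbb E_{\mu^N}[f\mid\mathscr I_N]$. A function of the first $k\le N$ points is regarded as a function on $\mathcal X^N$.

If $f$ takes values in $[0,1]$, we choose a version of $\mathcal Q_Nf$ that does too. This version is an exact invariant. For a free action with measurable orbit representatives, $\mathcal Q_N$ is the operator of Beck and Ochs (2026) for the diagonal action: it integrates along each orbit against the conditional law of the sample. That law is in general not a Haar measure. We show that a Haar measure nevertheless appears as $N\to\infty$.

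**Definition 3.5.** Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$, and let $\mathscr G$ be the σ-algebra generated by all invariants of $(X_1,\dots,X_N)$, $N\ge1$. A *compact model* of $(G,\mu)$ consists of

- a Borel map $\pi$ from $\mathcal X$ to a Polish space $\mathcal Z$, and
- a compact metrizable group $\Gamma$ acting continuously on $\mathcal Z$ and preserving $\nu=\pi_*\mu$,

such that $\mathscr G$ equals the σ-algebra of $\Gamma$-invariant events of the sequence $(\pi(X_i))_{i\ge1}$.

**Theorem 3.6.** *Every pair $(G,\mu)$ has a compact model in which $\pi$ generates $\mathscr K_\mu$. In any compact model, every bounded Borel $f:\mathcal X^k\to\mathbb R$ satisfies*
$$\mathcal Q_Nf\ \longrightarrow\ \mathbb E[f\mid\mathscr G]=\int_\Gamma\bar f\big(\gamma\pi(X_1),\dots,\gamma\pi(X_k)\big)\,d\gamma\quad\text{in }L^1.\tag{1}$$
*Here $\bar f$ is the conditional expectation of $f$ given $\pi(X_1),\dots,\pi(X_k)$, and $d\gamma$ is the Haar probability measure.*

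Fix a compact model, and write $\bar P$ for the law of $(\pi(X),Y)$.

**Theorem 3.7.** *Fix the number $n$ of labels, and let $P$ range over the distributions with marginal $\mu$.*

*(a) For every $G$-equivariant rule $A$, with any number of unlabeled points, there is a $\Gamma$-equivariant rule $B$ on $\mathcal Z$, with no unlabeled points, such that $R(A,P)=R(B,\bar P)$ for all $P$.*

*(b) For every such $B$ there are $G$-equivariant rules $A^{(m)}$ with $m$ unlabeled points such that $\sup_P|R(A^{(m)},P)-R(B,\bar P)|\to0$ as $m\to\infty$.*

*Proof.* (a) Since $A_y$ is $\mathscr G$-measurable, (1) writes it almost everywhere as a $\Gamma$-invariant function of the images under $\pi$. Integrate out the unlabeled arguments to obtain $B_y$. This function is $\Gamma$-invariant because $\nu$ is. The risk is unchanged, since $|a-Y|$ is affine in $a\in[0,1]$.

(b) List the unlabeled arguments last and put $A^{(m)}_y=\mathcal Q_{n+m+1}(B_y\circ\pi)$. The difference of the risks is at most $\sum_y\|A^{(m)}_y-B_y\circ\pi\|_1$. This bound does not depend on the conditional law of the labels, and it tends to zero by (1). ∎

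The theorem transfers fixed-distribution sample complexity bounds to arbitrary symmetries. Let $\mathcal H$ be a nonempty class of Borel classifiers on $\mathcal Z$. Let $n(\varepsilon)$ be the least number of labels with which some $G$-equivariant rule, using unlabeled data, has risk at most $\varepsilon$ for all targets $h\circ\pi$, $h\in\mathcal H$. Let $N(\varepsilon)$ be the $L^1(\nu)$ covering number of
$$\mathcal H\Gamma=\{h\circ\gamma:h\in\mathcal H,\ \gamma\in\Gamma\},$$
with centers in this class.

**Corollary 3.8.** *For an absolute constant $C$ and $0<\varepsilon<1$,*
$$\log_2N(4\varepsilon)-1\ \le\ n(\varepsilon)\ \le\ \frac C\varepsilon\log\frac{2N(\varepsilon/8)}{\varepsilon}.$$

*Proof.* We combine Theorem 3.7 with the arguments of Benedek and Itai (1991).

By part (a), a successful rule gives a rule $B$ with risk at most $\varepsilon$ on all of $\mathcal H\Gamma$. Take $M$ members at pairwise distances above $4\varepsilon$. For fixed training inputs, $B$ outputs at most $2^n$ functions, and each is within $2\varepsilon$ of at most one member. By Markov's inequality, each member is approximated this well with probability at least $1/2$. Hence $M\le2^{n+1}$. A maximal such set is a $4\varepsilon$-cover, which gives the lower bound.

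For the upper bound, minimize the empirical error over an $\varepsilon/8$-cover. By Chernoff bounds, the stated number of labels gives error at most $\varepsilon/4$ with probability at least $1-\varepsilon/4$. The risk is thus at most $\varepsilon/2$ on $\mathcal H\Gamma$. Averaging the rule over $\Gamma$ makes it equivariant and keeps this bound. Now apply part (b). ∎

## 4. Symmetry across All Distributions

The only obstruction to universal consistency turns out to be a large family of pairs whose members can be exchanged independently.

**Definition 4.1.** A *Cantor family* is a Borel injection $(t,e)\mapsto x_t^e$ from $\mathcal C\times\{0,1\}$ to $\mathcal X$.

- It consists of *twins* for a set $\mathfrak F$ of invariants if, for all $F\in\mathfrak F$ and all distinct $t_1,\dots,t_k$, the value $F(x_{t_1}^{e_1},\dots,x_{t_k}^{e_k})$ does not depend on $e\in\{0,1\}^k$.
- It is *shattered* by $G$ if, for all $k$, all distinct $t_1,\dots,t_k$ and all $e$, some $g\in G$ satisfies $gx^0_{t_i}=x^{e_i}_{t_i}$ for every $i$.

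**Theorem 4.2.** *For every action, the following are equivalent.*

1. *There is a universally consistent sequence of equivariant rules.*
2. *There is a sequence of equivariant rules that, on every noiseless $P$, has risk below $1/2$ at some sample size.*
3. *Some countable set of invariants has no Cantor family of twins.*

*If the action is tame, they are also equivalent to each of the following.*

4. *The group shatters no Cantor family.*
5. *For every $P$, some sequence of equivariant rules is consistent for $P$.*

*If $G$ shatters a Cantor family, there is one noiseless distribution on which every equivariant rule has risk exactly $1/2$, at every sample size.*

The proof is in Appendix A.

**Remark 4.3.** Condition 4 mentions neither distributions nor algorithms. The Cantor family cannot be replaced by a countably infinite one. The homeomorphisms of $\mathbb R$ shatter the pairs $(3j,3j+1)$, $j\in\mathbb N$, and yet allow universal consistency (Section 5). Tameness cannot be dropped either: Appendix D gives an action that satisfies 4 and 5 but not 1.

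The next result shows that the progression from Euclidean to affine equivariance cannot be continued by adding homeomorphisms.

**Theorem 4.4.** *Let $d\ge2$, and let $G$ be a group of homeomorphisms of $\mathbb R^d$ that contains the affine group $\operatorname{Aff}(d)$.*

*(a) If $G=\operatorname{Aff}(d)$, there is a universally consistent sequence of equivariant rules.*

*(b) Otherwise, every equivariant rule satisfies $R(A,P)\ge\min\{P(Y=0),P(Y=1)\}$ for every $P$ with non-atomic input marginal.*

The proof is in Appendix C.

### 4.1. Discussion of our Contribution

The results separate two costs of equivariance. The first is a loss of information, described by $\mathscr K_\mu$, which no amount of data repairs. The second is an ambiguity, described by the compact group $\Gamma$, which labels must resolve. By Theorem 3.7, every other effect of the symmetry can be removed with unlabeled data.

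All statements are statistical and say nothing about running time. They therefore address the statistical side of the question of Abbe and Boix-Adserà on non-invariant distributions, and leave its computational side open. The rules in Theorem 3.7(b) depend on $\mu$, and we give no bound on their number of unlabeled points. The consistent rules of Theorems 4.2 and 4.4 need no knowledge of $\mu$ and no unlabeled data.

## 5. Analysis of Examples

| Action | Universal consistency possible? |
|---|---|
| Semialgebraic actions (affine, projective, Möbius, Lorentz) and their subgroups | yes |
| Isometries of a Polish metric space | yes |
| Coordinatewise homeomorphisms of $\mathbb R^d$ | yes |
| Polynomial shears of $\mathbb R^2$ | no |
| Bounded invertible linear maps of $\ell^2$ | no |
| Shifts of $\{0,1\}^{\mathbb Z}$ | no |

**Semialgebraic actions.** Let a semialgebraic matrix group act continuously and semialgebraically on a semialgebraic set. The orbit relations are semialgebraic, so they have semialgebraic selectors (van den Dries, 1998, Chapter 6). Hence the action is tame.

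Suppose a Cantor family is shattered, and choose distinct $t_1,t_2,\dots$. The stabilizers of $(x^0_{t_1},\dots,x^0_{t_k})$ then decrease strictly in $k$. They are Lie groups with finitely many components. At each step, either the dimension drops, or it stays the same and the number of components drops. This cannot continue forever, so condition 4 holds. A rule that is equivariant for a group is also equivariant for its subgroups.

**Isometries and coordinatewise maps.** In a Polish space, every Cantor family contains a pair $(a,b)$, $a\ne b$, that is a limit of other pairs of the family. For isometries, the distance truncated at $1$ is an invariant. For two pairs close to $(a,b)$, it distinguishes $(x_s^0,x_t^0)$ from $(x_s^0,x_t^1)$.

For coordinatewise homeomorphisms, use the invariants "in coordinate $j$, the first point lies weakly between the other two". Choose $j$ with $a_j\ne b_j$ and three pairs close to $(a,b)$. One of the three points $x^0_t$ lies between the other two in coordinate $j$, and its partner $x^1_t$ does not. Condition 3 therefore holds in both cases. This recovers the existence of consistent rules for these classical groups.

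**Shears and infinite-dimensional linear maps.** The maps $(u,v)\mapsto(u,v+p(u))$, with $p$ a polynomial, shatter the points $(t,e)$ by interpolation. In $\ell^2$, the vectors $(1,s,s^2,\dots)$ with $0<s<1$ are linearly independent. Any two independent $k$-tuples are related by a bounded invertible operator, so any Cantor family of these vectors is shattered.

**Invariant distributions.** The *Kronecker factor* of a measure-preserving action is the σ-algebra generated by the finite-dimensional invariant subspaces of $L^2(\mu)$. The next proof is the classical kernel argument from ergodic theory.

**Proposition 5.1.** *If a locally compact second countable group acts in a Borel way and preserves $\mu$, then $\mathscr K_\mu$ is the Kronecker factor.*

*Proof.* By Appendix B, $\mathscr K_\mu$ is generated by finite-dimensional eigenspaces of the kernels $c_F$ defined there. Invariance of $\mu$ gives $c_F(gx,gx')=c_F(x,x')$, so these eigenspaces are invariant.

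Conversely, let $e_1,\dots,e_r$ be an orthonormal basis of an invariant subspace. The kernel $K(x,x')=\sum_ie_i(x)e_i(x')$ is invariant almost everywhere under each $g$. For such groups it then agrees almost everywhere with an exactly invariant Borel function (Zimmer, 1984, Proposition B.5). Thus $\arctan K$, and hence $K$, is $\mathscr K_\mu^{\otimes2}$-measurable. It follows that $e_i=\int K(\cdot,x')e_i(x')\,\mu(dx')$ is $\mathscr K_\mu$-measurable. ∎

For i.i.d. fair bits indexed by $\mathbb Z$, the Kronecker factor of the shift is trivial. No shift-equivariant rule can therefore learn the label $x_0$ better than chance.

**Compact and non-compact groups.** Compactness is exactly the condition under which the action does not matter.

**Proposition 5.2.** *A Polish group is compact if and only if each of its continuous actions on a Polish space allows universal consistency.*

*Proof.* A compact group preserves the compatible metric $\max_g\rho(gx,gx')$, where $\rho$ is any compatible metric. The isometry case then applies.

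If $G$ is not compact, there is a neighborhood $V$ of the identity such that $DVD'\ne G$ for all finite $D,D'\subset G$ (Solecki, 2000). We may take $V$ to be the open $\varepsilon$-ball of a compatible left-invariant metric. Let $\mathcal X$ be the space of $1$-Lipschitz functions $G\to[0,\varepsilon]$ with pointwise convergence. It is compact and metrizable, it has no isolated points, and $(gf)(h)=f(g^{-1}h)$ is a continuous action.

Take $f_1,\dots,f_k,f_1',\dots,f_k'\in\mathcal X$ and a finite $D\subset G$. For $g\notin DVD^{-1}$, the sets $gD$ and $D$ are at distance at least $\varepsilon$. By Lipschitz extension, some $f_i''\in\mathcal X$ equals $f'_i$ on $D$ and $gf_i$ on $gD$. Hence the action on every $\mathcal X^k$ is topologically transitive, and each invariant is constant on a comeager set.

Given countably many invariants, Theorem 1.1(b) yields a copy of $\mathcal C\cong\mathcal C\times\{0,1\}$ on whose tuples of distinct points they are all constant. Condition 3 fails. ∎

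## 6. Conclusion

We have characterized the symmetries that a universally consistent classifier can have and determined the optimal equivariant risk under every distribution. The characterization recovers the known positive cases and shows that affine equivariance is maximal among groups of homeomorphisms. With unlabeled data, a general symmetry behaves like a compact symmetry with an invariant distribution. The number of unlabeled points and the computation required for this reduction remain to be determined.

## Impact Statement

This work is theoretical. It identifies symmetry requirements that an algorithm cannot meet without losing consistency. We foresee no direct societal impact.

## References

- Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- Beck, A. and Ochs, P. Symmetries in PAC-Bayesian learning. *ICML*, 2026.
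- Benedek, G. and Itai, A. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.
- Berger, M. *Geometry I*. Springer, 1987.
- Biau, G., Devroye, L., Dujmović, V., and Krzyżak, A. An affine invariant k-nearest neighbor regression estimate. *J. Multivariate Anal.*, 2012.
- Bogomolov, F. and Rovinsky, M. Collineation group as a subgroup of the symmetric group. *Cent. Eur. J. Math.*, 2013.
- Borgs, C., Chayes, J., and Lovász, L. Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.*, 2010.
- Devroye, L. A universal k-nearest neighbor procedure in discrimination. *IEEE Conf. Pattern Recognition and Image Processing*, 1978.
- Gordon, L. and Olshen, R. Asymptotically efficient solutions to the classification problem. *Ann. Statist.*, 1978.
- Györfi, L. and Weiss, R. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*, 2021.
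- Hanneke, S., Kontorovich, A., Sabato, S., and Weiss, R. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 2021.
- Kantor, W. and McDonough, T. On the maximality of PSL(d+1,q), d ≥ 2. *J. London Math. Soc.*, 1974.
- Kaplan, I. and Simon, P. The affine and projective groups are maximal. *Trans. Amer. Math. Soc.*, 2016.
- Kechris, A. *Classical Descriptive Set Theory*. Springer, 1995.
- Li, Z., Zhang, Y., and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- Lovász, L. and Szegedy, B. The automorphism group of a graphon. *J. Algebra*, 2015.
- Mycielski, J. Independent sets in topological algebras. *Fund. Math.*, 1964.
- Mycielski, J. Algebraic independence and measure. *Fund. Math.*, 1967.
- Ng, A. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.
- Paindaveine, D. and Van Bever, G. Nonparametrically consistent depth-based classifiers. *Bernoulli*, 2015.
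- Pozdnyakov, A. On (not) learning the Möbius function. arXiv:2604.23427, 2026.
- Shamir, O. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.
- Solecki, S. Actions of non-compact and non-locally compact Polish groups. *J. Symbolic Logic*, 2000.
- Stone, C. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Veech, W. A criterion for a process to be prime. *Monatsh. Math.*, 1982.
- Vershik, A. and Haböck, U. Compactness of the congruence group of measurable functions in several variables. *J. Math. Sci.*, 2007.
- Wadia, N., Duckworth, D., Schoenholz, S., Dyer, E., and Sohl-Dickstein, J. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. *ICML*, 2021.
- Zimmer, R. *Ergodic Theory and Semisimple Groups*. Birkhäuser, 1984.

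## A. Appendix: Proof of Theorem 4.2

The proof has two components. Twins prevent learning, and any loss of information produces twins.

**Lemma A.1.** *Given a Cantor family, let $P$ be the law of $(x_T^E,E)$, where $T$ is uniform on $\mathcal C$ and $E$ is an independent fair bit. Then $P$ is noiseless. If the family consists of twins for all functions $A_y$ of a rule $A$, then $R(A,P)=1/2$.*

*Proof.* The family is a Borel injection, so the label is a Borel function of the input. The indices $T_i$ of the sample and the index $T$ of the query are almost surely distinct. By the twin property, the prediction is unchanged if the query $x_T^E$ is replaced by $x_T^0$. It is therefore independent of $E$. ∎

**Lemma A.2.** *Let $\mathfrak F$ be a dictionary. If $\mathscr K(\mathfrak F,\mu)$ is not the whole Borel σ-algebra for some $\mu$, then $\mathfrak F$ has a Cantor family of twins.*

*Proof.* Let $\pi$ be a Borel map into a Polish space that generates $\mathscr K(\mathfrak F,\mu)$. Disintegrate $\mu=\int\mu_z\,\nu(dz)$ over $\pi$, and put
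$$\lambda=\int\mu_z\otimes\mu_z\,\nu(dz).$$
If $\lambda$ were concentrated on the diagonal, almost every $\mu_z$ would be a point mass, and $\pi$ would generate all Borel sets. Thus the complement of the diagonal has positive mass. Let $\lambda'$ be $\lambda$ conditioned on that complement.

Draw independent pairs $(x_i^0,x_i^1)$ from $\lambda$. Every selection $(x_1^{e_1},\dots,x_k^{e_k})$ has law $\mu^k$, and its image under $\pi$ almost surely does not depend on $e$. By Lemma 3.1(a), each $F\in\mathfrak F$ almost surely takes the same value on all selections. The same holds under $\lambda'$, since $\lambda'\ll\lambda$.

Apply this to the equality test and two pairs drawn from $\lambda'$. If the pairs shared a point, all four points would be equal, contradicting $x_1^0\ne x_1^1$. Hence two independent pairs are almost surely disjoint. In particular, $\lambda'$ is non-atomic.

Apply Theorem 1.1(a) on the space of off-diagonal pairs to these countably many conull relations, including disjointness. The result is a Cantor family of twins. ∎

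*Proof of Theorem 4.2.* The implication 1 ⇒ 2 is immediate.

For 2 ⇒ 3, take the countably many functions $A_{n,y}$ and apply Lemma A.1.

For 3 ⇒ 1, replace each invariant $F$ by the indicators $\mathbf 1\{F>q\}$, $q\in\mathbb Q$. Add the equality test and all permutations of arguments. Twins for the resulting dictionary $\mathfrak F$ would be twins for the original set, so there are none. By Lemma A.2 and Proposition 3.2, $(A_n^{\mathfrak F})$ is universally consistent.

A shattered family consists of twins for all invariants. Lemma A.1 therefore gives the last assertion of the theorem, and with it 5 ⇒ 4. The implication 1 ⇒ 5 is immediate. Finally, twins for an orbit-separating dictionary are shattered, so 4 ⇒ 3 for tame actions. ∎

## B. Appendix: The Visible σ-Algebra and the Averaging Operator

For $F\in\mathfrak F$ of arity $k$, define $S_F:L^2(\mu^{k-1})\to L^2(\mu)$ by
$$(S_Fh)(x)=\int F(x,u)h(u)\,\mu^{k-1}(du),$$
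with $L^2(\mu^0)=\mathbb R$. All spaces are real. The operator $C_F=S_FS_F^*$ is compact and positive semidefinite, with bounded kernel
$$c_F(x,x')=\int F(x,u)F(x',u)\,\mu^{k-1}(du).$$
Its eigenspaces with positive eigenvalue are finite-dimensional and consist of bounded functions. Their closed span $V_F$ is the closure of the range of $S_F$. Let $W_1,W_2,\dots$ list these eigenspaces for all $F\in\mathfrak F$, and let $\mathscr K$ be the σ-algebra they generate.

*Proof of Lemma 3.1.* We have
$$f\perp V_F\iff S_F^*f=0\iff\langle f,F(\cdot,u)\rangle=0\ \text{ for almost every }u.\tag{2}$$

(a) Apply (2) to a countable basis of $V_F^\perp$. It shows that almost every section $F(\cdot,u)$ lies in $V_F$. So $F$ is fixed by conditional expectation onto $\mathscr K$ in its first argument. Since $\mathfrak F$ is closed under permutations, the same holds in every argument. Hence $F$ is $\mathscr K^{\otimes k}$-measurable.

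If $F$ is $(\mathscr K')^{\otimes k}$-measurable, the range of $S_F$ consists of $\mathscr K'$-measurable functions. This proves minimality.

(b) The section $F(\cdot,U)$ is a random element of the separable space $L^2(\mu)$. Infinitely many independent copies almost surely form a dense subset of the support of its law. By (2), the closed span of this support is $V_F$. Intersect these events over the countably many $F$. ∎

*Proof of Theorem 3.6.* Take a $\mu$-complete dictionary $\mathfrak F$.

**Step 1: the factor and the group.** Let $d_j=\dim W_j$. Let $\pi_j:\mathcal X\to\mathbb R^{d_j}$ list an orthonormal basis of $W_j$, using bounded Borel versions. Choose a closed centered ball containing the range of $\pi_j$, and let $\mathcal Z$ be the product of these balls. The map $\pi=(\pi_j)_j$ generates $\mathscr K_\mu$. By Lemma 3.1(a), $F=\bar F\circ\pi$ almost everywhere for each $F\in\mathfrak F$. Define
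$$\Gamma=\Big\{\gamma\in\prod_j\mathrm O(d_j):\ \gamma_*\nu=\nu\ \text{ and }\ \bar F\circ\gamma=\bar F\text{ a.e. for all }F\in\mathfrak F\Big\},$$
where $\gamma$ acts diagonally on tuples.

This is a subgroup, and we check that it is closed. If $\gamma_l\in\Gamma$ and $\gamma_l\to\gamma$, then $\gamma$ preserves $\nu$. Moreover, $f\circ\gamma_l\to f\circ\gamma$ in $L^2(\nu^k)$ for continuous $f$, and hence by density for all $f\in L^2(\nu^k)$. Thus $\gamma\in\Gamma$, and $\Gamma$ is compact.

Let $\mathscr G'$ be the σ-algebra of $\Gamma$-invariant events of $(\pi(X_i))_i$. By Fubini's theorem, each $\bar F$ equals its Haar average almost everywhere. Completeness of $\mathfrak F$ then gives $\mathscr G\subset\mathscr G'$.

**Step 2: resampling.** Let $\mathbf X'=(X_i')_i$ be a conditionally independent copy of $\mathbf X=(X_i)_i$ given $\mathscr G$. For bounded Borel $H$,
$$\mathbb E\big(H(\mathbf X)-H(\mathbf X')\big)^2=2\,\mathbb E\operatorname{Var}(H(\mathbf X)\mid\mathscr G).\tag{3}$$
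Finite permutations of the indices preserve both $\mu^{\mathbb N}$ and $\mathscr G$. The pairs $(X_i,X_i')$ are therefore exchangeable. By de Finetti's theorem, they are i.i.d. given a random law $\lambda$ on $\mathcal X^2$.

Almost surely, $\lambda$ has the following two properties.

- Both of its marginals equal $\mu$, by the law of large numbers.
- For every $F\in\mathfrak F$, we have $F(x_1,\dots,x_k)=F(x_1',\dots,x_k')$ for $\lambda^k$-almost all tuples of pairs, by (3).

**Step 3: such a $\lambda$ determines an element of $\Gamma$.** Integrating the identity $F(x,u)F(w,u)=F(x',u')F(w',u')$ over $(u,u')\sim\lambda^{k-1}$ gives
$$c_F(x,w)=c_F(x',w')\qquad\lambda^2\text{-almost everywhere}.$$
Put $Tf(x)=\mathbb E_\lambda[f(X')\mid X=x]$. Let $e\in W_j$, so that $C_Fe=se$ for the corresponding $F$ and eigenvalue $s>0$. For $\lambda$-almost all $(x,x')$,
$$s\,e(x')=\int c_F(x',w')e(w')\,\lambda(dw,dw')=\int c_F(x,w)e(w')\,\lambda(dw,dw')=(C_FTe)(x).$$
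Thus $e(x')$ is almost surely a function of $x$, and that function must be $Te$. The same display then gives $C_FTe=sTe$.

So $T$ maps $W_j$ to itself and preserves inner products there. Consequently $\pi_j(x')=\gamma_j\pi_j(x)$ almost surely, where
$$\gamma_j=\int\pi_j(x')\pi_j(x)^\top\,d\lambda$$
is orthogonal and measurable in $\lambda$. The two properties from Step 2 show that $\gamma=(\gamma_j)_j$ lies in $\Gamma$.

**Step 4: conclusion.** Almost surely, one element $\gamma\in\Gamma$ satisfies $\pi(X_i')=\gamma\pi(X_i)$ for all $i$. If $H$ is a bounded $\Gamma$-invariant function of $(\pi(X_i))_i$, it follows that $H(\mathbf X')=H(\mathbf X)$. By (3), $H$ is $\mathscr G$-measurable. Hence $\mathscr G=\mathscr G'$.

In any compact model, conditioning $f$ on all the $\pi(X_i)$ gives $\bar f$. Conditioning further on the $\Gamma$-invariant events gives the Haar average, because $\Gamma$ preserves $\nu^{\mathbb N}$. The σ-algebras $\mathscr I_N$ increase to $\mathscr G$, so martingale convergence proves (1). ∎

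## C. Appendix: Proof of Theorem 4.4

Part (a) is the semialgebraic case of Section 5. For part (b), call a group *$k$-transitive* if it maps any $k$-tuple of distinct points to any other. By the lemma below, every invariant is constant on tuples of distinct points. For non-atomic $\mu$, the σ-algebra $\mathscr K_\mu$ is then trivial, and Theorem 3.3 gives (b).

**Lemma C.1.** *Let $d\ge2$ and let $h$ be a non-affine homeomorphism of $\mathbb R^d$. The group $G$ generated by $\operatorname{Aff}(d)$ and $h$ is $k$-transitive for every $k$.*

*Proof.* We use two elementary facts. The orbits of $G$ on tuples are σ-compact, hence Borel. Also, the affine maps that fix a proper affine subspace pointwise act transitively on its complement.

**Step 1: $G$ is 3-transitive.** The non-collinear triples form one affine orbit. If $G$ is not 3-transitive, some triple of distinct points therefore has only collinear images. After reordering, it has the form $(x,y,(1-s)x+sy)$ with $0<s<1$. Since $\operatorname{Aff}(d)$ is 2-transitive, $h$ maps every triple of this form to a collinear triple.

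Fix $x\ne y$. Consider the points of the segment $[x,y]$ that $h$ maps into the line through $h(x)$ and $h(y)$. This set is closed and contains both endpoints. With any two distinct points, it contains a point strictly between them. It is therefore the whole segment.

Thus $h$ maps collinear triples to collinear triples. By the fundamental theorem of affine geometry (Berger, 1987, Section 2.6), a bijection of $\mathbb R^d$, $d\ge2$, with this property is affine. This is a contradiction.

From now on, assume that $G$ is $k$-transitive with $k\ge3$.

**Step 2: a generic orbit.** Let $O$ be the set of $G$-images of tuples $(a_1,\dots,a_k,p)$ in which the $a_i$ are distinct points of a line and $p$ is off that line.

The set $O$ is a single orbit. Take two such tuples $(a,p)$ and $(a',p')$, with lines $\ell$ and $\ell'$. Choose $g\in G$ with $ga=a'$. Since $\ell$ and $g^{-1}\ell'$ are nowhere dense, there is a point $q$ outside both. Then $(a,p)$, $(a,q)$, $(a',gq)$ and $(a',p')$ all lie in one orbit.

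For a set $A$ of $k$ points, define its *block*
$$B(A)=\{p:(A,p)\notin O\}.$$
The order of $A$ does not matter, $A\subset B(A)$, and $B(gA)=gB(A)$. If $A$ lies in a line, so does $B(A)$. By $k$-transitivity, all blocks are nowhere dense and have the same cardinality. It suffices to prove that this cardinality is $k$.

By the Kuratowski–Ulam theorem, $O$ is comeager. There is at most one comeager orbit, so $O$ is invariant under all permutations of its $k+1$ coordinates. Hence, for a set $C$ of $k-1$ points and $p,q\notin C$,
$$q\in B(C\cup\{p\})\iff p\in B(C\cup\{q\}).\tag{4}$$

**Step 3: any $k$ points of a block determine it.** Let $A'\subset B(A)$ have $k$ points. We first show that $B(A')\subset B(A)$. We may assume that $A$ lies in a line $\ell$.

Suppose $r\in B(A')\setminus B(A)$. Since $O$ is one orbit, some $g\in G$ fixes $A$ pointwise and maps $r$ outside $\ell$. But $gA'\subset B(A)\subset\ell$, so $gr\in B(gA')\subset\ell$. This is a contradiction.

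Together with (4), the inclusion shows that replacing one point of $A$ by a point of $B(A)\setminus A$ leaves the block unchanged. Repeating such replacements gives $B(A')=B(A)$. We record two facts about blocks.

- (α) A block that contains $k$ collinear points lies in their line. This follows from what was just shown.
- (β) $B(A)$ lies in the affine hull of $A$. Otherwise it would contain the whole complement of that hull, although it is nowhere dense.

**Step 4: blocks have at most $k+1$ points.** Let $C$ consist of $k-1$ points of a line $\ell$, let $p\notin\ell$, and put $B=B(C\cup\{p\})$. By (β), $B$ lies in the plane spanned by $\ell$ and $p$. Since $k-1\ge2$, the block $B$ is not collinear. By (α), it contains no $k$ collinear points. In particular, $B\cap\ell=C$.

Suppose $B\setminus C$ has three points. Two of them, $q\ne q'$, lie on the same side of $\ell$ in the plane. Let $\tau$ be an affine map that fixes $\ell$ pointwise and sends $q$ to $q'$. By Step 3,
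$$\tau B=\tau B(C\cup\{q\})=B(C\cup\{q'\})=B.$$
In coordinates on the plane with $\ell=\{v=0\}$, we have $\tau(u,v)=(u+bv,av)$ with $a>0$. Therefore
$$\tau^{j+1}q-\tau^jq=a^j(q'-q)\qquad(j\ge0).$$
The points $\tau^jq$ are thus infinitely many collinear points of $B$, a contradiction.

**Step 5: blocks do not have $k+1$ points.** In a plane, let $\sigma$ be the rotation by $2\pi/(k-1)$ about a point $o$, extended to an affine map of $\mathbb R^d$. Let $A$ consist of $o$ and one other orbit of $\sigma$ in the plane. Then $|A|=k$ and $\sigma B(A)=B(A)$.

If $B(A)\setminus A$ were a single point, that point would be fixed by $\sigma$, and by (β) it would lie in the plane. The only such point is $o$, which belongs to $A$.

Hence all blocks have $k$ points, and $G$ is $(k+1)$-transitive. ∎

## D. Appendix: Example of a Non-Tame Action

**Example D.1.** *There is an action of a countable group for which every distribution has a consistent sequence of equivariant rules, but no such sequence is universally consistent.*

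Let $G$ be the free group on two generators. It acts on the space of infinite reduced words, which is the boundary of its Cayley tree. Every non-identity element fixes exactly two boundary points. The set $D$ of points with trivial stabilizer is therefore invariant, co-countable, dense and Polish. Let $\Sigma=\{0,1\}^G$ with the shift action, and let $G$ act diagonally on $\mathcal X=D\times\Sigma$.

**Every distribution can be learned.** Given $\mu$, we construct a Borel map $c$ into $G$ with $c(gu)=gc(u)$, defined on an invariant set $\Omega$ of tuples of positive measure.

- If the $D$-marginal of $\mu$ is non-atomic, take triples with distinct $D$-coordinates. Let $c$ be the median vertex of these three boundary points.
- If the $D$-marginal has an atom $t_0$, take single points whose $D$-coordinate $t$ lies in the orbit of $t_0$. Let $c$ be the unique $g$ with $t=gt_0$.

Choose $g_0$ such that $\{c=g_0\}$ has positive measure. For every Borel $M\subset\mathcal X$, the function $\mathbf 1\{u\in\Omega,\ x\in c(u)M\}$ is an invariant. Almost all its sections in $x$ are $\mathscr K_\mu$-measurable, so $g_0M\in\mathscr K_\mu$. Hence $\mathscr K_\mu$ is the whole Borel σ-algebra. Proposition 3.2, with a $\mu$-complete dictionary, gives a consistent sequence.

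**No sequence learns all distributions.** For nonempty open $U,V\subset D$, infinitely many $g$ satisfy $gU\cap V\ne\emptyset$. Indeed, one can replace a prefix that defines a cylinder in $U$ by arbitrarily long prefixes that define cylinders in $V$. For nonempty open subsets of $\Sigma^k$, all but finitely many $g$ have the corresponding property. Thus the action on $D\times\Sigma^k$ is topologically transitive.

For any invariant $F$, the function
$$(t,s_1,\dots,s_k)\mapsto F\big((t,s_1),\dots,(t,s_k)\big)$$
is therefore constant on a comeager set. Given countably many invariants, the Kuratowski–Ulam theorem provides one $t$ for which each of them is constant on a comeager subset of the relevant $\Sigma^k$. Theorem 1.1(b) then gives a Cantor family of twins inside $\{t\}\times\Sigma$. Condition 3 of Theorem 4.2 fails, and so does condition 1. ∎
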